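# Sampling for Data Freshness with a Hidden State: Minimax Limits and a Critical Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state of a Markov source is sampled at signal-independent times, the receiver's error is a function of the age of information, and Sun and Cyr showed that a threshold policy minimizes it. We ask what can be guaranteed when only the *output* of a plant is sampled and the plant is controlled from the receiver. We consider discrete time, a FIFO queue with i.i.d. service times $Y\ge1$ of finite mean, and signal-independent samplers. The error is conditional entropy for finite-state plants, or mean-squared error for switched linear plants with non-expansive matrices.

For samplers that keep the queue empty, we find the minimax time-average error exactly, for every service time distribution, rate limit $f$, and cap on the instantaneous error. One linear recursion gives both the optimal random waiting times and plants that defeat all such samplers at once. Without a cap, the minimax error is $h/\min\{f,f_0\}$. Here $h$ is the noise entropy or variance per slot, and $f_0=\sup_{0<\rho<1}(1-\rho)/\mathbb E[\rho^{1-Y}]$. For constant service times, $f_0$ is Shearer's threshold for the Lovász local lemma on a line.

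If queueing is allowed and there is no cap, the error $h/f$ can be guaranteed exactly when $f\le f_0$. Queueing gains at most a factor of four, and a finite guarantee exists exactly when $Y$ has an exponential moment.

## I. Introduction

A receiver that tracks a remote process depends on recent data. The age of information $\Delta_t$, the time since the newest delivered sample was taken, measures how recent that data is [2]. Sun and Cyr [1] surveyed performance metrics that are non-decreasing functions of $\Delta_t$. These include the conditional entropy of a Markov source and the state estimation error of a feedback control system. They then solved the sampling problem for all such functions. Their solution has two rules: never sample while the server is busy, and otherwise sample once the age reaches a threshold.

Both metrics reduce to age functions because a sample contains the whole state. Many sensors report less. A remotely operated camera, for example, sends only the part of the scene at which it points, and the operator points it according to the frames already received. A recent frame may then say little about the current view. This paper determines how much of the guarantee in [1] survives in such a loop.

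A small example shows the difficulty. Let every service take two slots, and let the plant draw one random bit per slot. With state samples, zero-wait sampling keeps the average uncertainty within $2.5$ bits. Now let the plant store its bits and show disjoint groups of $1,2,3,3,\ldots$ unseen bits in the slots following each delivery. A sampler that waits $0,1,2,3,\ldots$ slots learns $1,2,3,3,\ldots$ bits, while the receiver accumulates $3,6,9,12,\ldots$ bits of uncertainty. Every bit learned thus costs at least $3$. We will see that the exact worst case is $4$ if the queue is kept empty, and at most $3$ if samples may be queued.

Our results, all for signal-independent samplers and the plants of Section III, are as follows.

- We solve the minimax problem over empty-queue samplers for every service time distribution, rate limit, and error cap (Theorem 1). The lower bound is approached by a single plant, so it also binds samplers that know the plant.
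- Without a cap, the minimax error per unit of noise is $1/\min\{f,f_0\}$ (Theorem 2). In contrast, every threshold policy has an unbounded worst case whenever $Y\not\equiv1$ (Proposition 1).
- The rate $f_0$ remains critical when queueing is allowed (Theorem 3). In particular, without a cap, no sampler has a finite guarantee under the discretized log-normal service times used in [1], although the optimal average age is finite.
- For constant service times of at least two slots, with no cap or rate limit, a sampler that queues has a strictly better guarantee than all samplers that do not (Theorem 4).

Section II reviews earlier work and Section III sets up the problem. The results are stated in Section IV and proven in Section V. Section VI evaluates them in examples, and Section VII concludes.

## II. Related Work

Waiting before sampling was shown to reduce the age in [3], [4]. Later work added signal-aware sampling [5] and preemption [6]. For non-Markov data, Shisher, Sun, and Hou [7] optimized a predictor that uses the latest delivered feature, whose error is a possibly non-monotonic function of the age. Mutual information metrics for hidden Markov models were studied in [8], and worst-case remote estimation of an uncertain source in [9]. We are not aware of an earlier minimax solution for output sampling through a queue in closed loop.

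Random sampling times are a classical remedy for aliasing [10], also in Kalman filtering [11]. They likewise protect a patroller against an attacker who watches the patrols [12]. Our upper bound uses the principle that arrivals with constant conditional intensity see time averages [13], [14].

For constant service times and rates up to $f_0$, our sampling instants form a known point process. It is Shearer's process from the Lovász local lemma [15], constructed in continuous space by Costin and Lebowitz [16]. Hofer-Temmel [17] gives its discrete threshold and the ratio argument that we adapt in Lemma 1. Positivity criteria of this kind are also standard for delay equations [18]. Our plants set a price according to a storage level, a device borrowed from energy management [19].

The closest work is [1]. We keep its channel and its signal-independent sampling, and differ in three ways: *(i)* samples contain an output rather than the state; *(ii)* the error need not be a function of the age; and *(iii)* queueing can be useful, so it needs a separate analysis.

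## III. Model, Metrics, and Formulation

### A. System Model

Time is slotted, $t=0,1,\ldots$. The service times $Y_i$ are i.i.d. positive integers with mean $\mu<\infty$. Samples are taken at times $0\le S_1<S_2<\cdots$, possibly finitely often, and are delivered at
$$D_i=\max\{S_i,D_{i-1}\}+Y_i,\qquad D_0=0 .$$
Sample $i$ is *queued* if $S_i<D_{i-1}$.

In slot $t$, the sampler decides using its past actions, the acknowledgements up to and including $t$, and private randomness. Let $nf_n$ and $n\kappa_n$ be the expected numbers of samples and of queued samples taken before slot $n$. For $f\in(0,1]$, let $\Pi$ be the set of samplers with $\limsup_n f_n\le f$. Let $\Pi_1\subset\Pi$ consist of those that never queue a sample. Unlike [1], we impose no regenerative condition. In particular, a sampler may draw a parameter at random at time $0$.

We call the sequence $(S_i,D_i)_i$ the *timing*, and write $\tau_t=\{(S_i,D_i):D_i\le t\}$. The receiver knows
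$$W_t=\{(S_i,D_i,X_{S_i}):D_i\le t\}.$$

### B. Plants and Error Metrics

A *plant* has a state $\xi_t$ and an output $X_t$, given by
$$\xi_t=F(\xi_{t-1},U_t,N_t),\qquad X_t=G(\xi_t,U_t),$$
with $\xi_{-1}$ deterministic. The noise $N_t$ is i.i.d. and independent of the timing. The control $U_t$ takes finitely many values and is a function of $(t,W_t)$. We regard this control law as part of the plant. All our results hold for each of the following two types.

1. *Finite-state plants.* All alphabets are finite and $H(N_t)=h>0$. The error is $H(X_t\mid W_t)$, which equals $H(X_t)-I(X_t;W_t)$.
2. *Switched linear plants.* Here
$$\xi_t=A(U_t)\xi_{t-1}+B(U_t)N_t,\qquad X_t=C(U_t)\xi_t,$$
in any finite dimension. The matrices have operator norm at most $1$, and $\mathbb E N_t=0$ and $\mathbb E\|N_t\|^2=h>0$. The error is $\mathbb E\|X_t-\mathbb E[X_t\mid W_t]\|^2$.

Let $e_t$ be the error computed for a fixed timing. With the timing fixed, $X_t$ and $W_t$ are functions of the noise, and these functions depend on the timing only through $\tau_t$. Hence $e_t$ is a function of $\tau_t$, and the unconditional error is $\mathbb E[e_t]$.

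For $1\le R\le\infty$, let $\mathcal P_R$ be the set of plants of the chosen type with $e_t\le Rh$ for every slot and every timing. This holds, for example, if $X_t$ has at most $2^{Rh}$ values for each control, or if $\|X_t\|^2\le Rh$, respectively. The case $R=\infty$ means no cap.

### C. Formulation of the Minimax Sampling Problems

The normalized error of a sampler $\pi$ on a plant $P$ is
$$J(\pi,P)=\limsup_{n\to\infty}J_n,\qquad J_n=\frac1{nh}\sum_{t<n}\mathbb E[e_t].$$
For $\Sigma\in\{\Pi,\Pi_1\}$, define
$$\underline J_R(\Sigma)=\sup_{P\in\mathcal P_R}\inf_{\pi\in\Sigma}J(\pi,P),\qquad \overline J_R(\Sigma)=\inf_{\pi\in\Sigma}\sup_{P\in\mathcal P_R}J(\pi,P).$$
In the first problem the sampler is tuned to the plant. In the second, one sampler must serve all plants. Thus $\underline J_R\le\overline J_R$.

If $X_t=\xi_t$, only the last $\Delta_t$ noise terms can cause error, so $e_t\le h\min\{\Delta_t,R\}$. For integer $R$, a shift register holding the last $R$ noise terms gives equality. For state samples, the minimax problem is therefore that of [1] with the age penalty $\min\{\Delta,R\}$.

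## IV. Main Results: Minimax Sampling Policies

### A. A Family of Random Waiting Policies

Define the *critical rate*
$$f_0=\sup_{0<\rho<1}\frac{1-\rho}{\mathbb E[\rho^{1-Y}]}.\tag{1}$$
It is positive exactly when $\mathbb E[e^{\theta Y}]<\infty$ for some $\theta>0$. For $g\in(0,1]$, consider the recursion
$$z_s=1\quad(s\le0),\qquad z_{s+1}=z_s-g\,\mathbb E[z_{s+1-Y}]\quad(s\ge0).\tag{2}$$
Let $L\le\infty$ be the largest index such that $z_0,\ldots,z_L$ are positive. Define a waiting time $Z_g$ by $\Pr[Z_g\ge s]=z_s$ for $s\le L$ and $\Pr[Z_g>L]=0$. Put $r(g)=1/(\mu+\mathbb E Z_g)$.

**Lemma 1.** *The variable $Z_g$ is well defined and finite. If $Y$ is independent of $Z_g$, then*
$$\Pr[Z_g=s]\le g\Pr[Z_g+Y>s]\qquad(s\ge0).\tag{3}$$

*(a) If $g\le f_0$, equality holds in (3) for all $s$, and $r(g)=g$.*

*(b) If $g>f_0$, then $L<\infty$ and $r(g)<g$. Moreover, $r$ is continuous on $(f_0,1]$.*

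*Proof.* See Appendix A. ∎

Policy $\pi_g$ waits an independent copy of $Z_g$ at time $0$ and after each delivery, and then takes a sample. Its sampling rate is $r(g)$, and $\pi_1$ is zero-wait sampling. Let $\pi_0$ be the policy that never samples, with $r(0)=0$.

For $g\le f_0$, the receiver assigns probability exactly $g$ to a sample being taken in the current slot, whatever it has observed. The controller therefore cannot single out slots that are unlikely to be sampled.

### B. Sampling with an Empty Queue

For $R<\infty$, let
$$c(g)=\frac1g+R\left(1-\frac{r(g)}g\right)\quad(0<g\le1),\qquad c(0)=R,$$
and
$$V_R(f)=\inf\{\mathbb E[c(\mathsf g)]:\ \mathbb E[r(\mathsf g)]\le f\},\tag{4}$$
where $\mathsf g$ ranges over finitely supported random variables in $[0,1]$.

**Theorem 1 (Empty Queue with an Error Cap).** *If $1\le R<\infty$, then*
$$\underline J_R(\Pi_1)=\overline J_R(\Pi_1)=V_R(f).$$
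*This value is approached by drawing $\mathsf g$ at time $0$ and running $\pi_{\mathsf g}$.*

**Theorem 2 (Empty Queue without an Error Cap).** *With the convention $1/0=\infty$,*
$$\underline J_\infty(\Pi_1)=\overline J_\infty(\Pi_1)=\frac1{\min\{f,f_0\}}.$$
*If $f_0>0$, this value is attained by $\pi_g$ with $g=\min\{f,f_0\}$.*

Thus, without a cap, a sampling budget above $f_0$ does not improve the guarantee of an empty-queue sampler. The dimensions of the plants used for the lower bounds grow as those bounds are approached.

The randomization in [1] is between two thresholds and serves to meet the rate constraint. It cannot replace the randomization in $\pi_g$.

**Proposition 1 (Threshold Policies).** *Suppose $\Pr[Y\ge2]>0$. Let $\pi$ be given by $S_1=0$ and $S_{i+1}=S_i+\max\{Y_i,w_i\}$, where the thresholds $w_i$ are i.i.d. on a finite set of integers and independent of the service times. Then $\sup_{P\in\mathcal P_\infty}J(\pi,P)=\infty$.*

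This covers zero-wait sampling and the policies of [1, Theorems 3 and 4] with finite thresholds.

### C. Sampling with Queueing Allowed

**Theorem 3 (Arbitrary Samplers).**

*(a) Let $1\le R\le\infty$ and $\max\{f,2/R\}\le f_0$. Then*
$$\underline J_R(\Pi)=\overline J_R(\Pi)=\begin{cases}1/f,& f\ge2/R,\\ R-fR^2/4,& f<2/R,\end{cases}$$
*and an empty-queue sampler attains this value.*

*(b) If $f>f_0$, then $\underline J_\infty(\Pi)>1/f$ and*
$$\frac1{4f_0}\le\underline J_\infty(\Pi)\le\overline J_\infty(\Pi)\le\frac1{f_0}.$$

In particular, if $Y$ has no exponential moment, then for every $K$ there is one plant on which all samplers have $J\ge K$. With state samples, a finite second moment suffices for a finite guarantee.

**Theorem 4 (Queueing Can Help).** *Let $Y\equiv d\ge2$ and $f\ge1/d$. Let $\pi$ sample one independent, uniformly chosen slot in each block of $d$ slots. Then*
$$\sup_{P\in\mathcal P_\infty}J(\pi,P)\le 2d-1<\frac{d^d}{(d-1)^{d-1}}=\underline J_\infty(\Pi_1).$$

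Hence [1, Lemma 2], which rules out sampling while the server is busy, does not extend to output samples.

## V. Proofs of the Main Results

### A. Upper Bounds in Theorems 1 and 2

Fix a timing. Let $e_t^{(i)}$ be the error of $X_t$ given $X_{S_1},\ldots,X_{S_i}$, whether or not these have been delivered. Thus $e_t=e_t^{(i)}$ for $D_i\le t<D_{i+1}$. The next lemma says that samples cannot remove more uncertainty than the noise supplies.

**Lemma 2.** *For every plant and timing, there are numbers $\gamma_i\ge0$ such that, for all $n$,*
$$\sum_{i:S_i<n}\gamma_i\le nh,\qquad\text{and}\qquad e_t^{(i-1)}\le e_t^{(i)}+\gamma_i\quad(S_i\le t<D_i).$$
*In particular, $e_{S_i}^{(i-1)}\le\gamma_i$.*

*Proof.* See Appendix B. ∎

Run $\pi_g$ with $g>0$, and let $a_t$ indicate that slot $t$ is sampled. Every sample is taken after all earlier ones are delivered, so Lemma 2 gives $\sum_{t<n}a_te_t\le nh$.

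Put $p_t=\mathbb E[a_t\mid\tau_t]$. If $s$ slots have passed since the last delivery (or since time $0$, if there was none), then
$$p_t=\frac{\Pr[Z_g=s]}{\Pr[Z_g+Y>s]}\le g .$$
Since $e_t$ is a function of $\tau_t$, we have $\mathbb E[p_te_t]=\mathbb E[a_te_t]$. Therefore
$$\sum_{t<n}\mathbb E[e_t]\le\frac{nh}g+\sum_{t<n}\mathbb E\left[\left(1-\frac{p_t}g\right)e_t\right].\tag{5}$$

If $g\le f_0$, the last sum vanishes and $J\le1/g$ for every plant. This proves the upper bound in Theorem 2.

For general $g$, the renewal theorem gives $\frac1n\sum_{t<n}\mathbb E[p_t]\to r(g)$. With $e_t\le Rh$, (5) then yields $J\le c(g)$. This bound also holds for $g=0$. Mixing over $g$ proves the upper bound in Theorem 1.

### B. Plants for the Lower Bounds

Our plants store unseen noise. At $s$ slots after a delivery, they display an amount $x_s$ of it, and they discard whatever the receiver may have learned. The sequence $(x_s)$ depends on a price $\lambda$, which is high when the store is nearly empty. The following lemma reduces the construction to one inequality for each price and each waiting time $j$.

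**Lemma 3.** *Let $1\le R<\infty$, $0<v\le R$, $\nu\ge0$, and $\epsilon>0$. A profile for $\lambda\in[0,v)$ is an eventually constant sequence $x_0,x_1,\ldots$ in $[v-\lambda,R]$. Consider the condition*
$$\mathbb E\left[\sum_{s=0}^{j+Y-1}(x_s-v+\lambda)\right]+\nu\ge\lambda\chi_j\qquad\text{for all }j\ge0.\tag{6}$$
*In each case below, there is a plant in $\mathcal P_R$ on which every sampler satisfies the stated bound.*

*(a) If every $\lambda$ has a profile satisfying (6) with $\chi_j=x_j$, then, for a constant $C_0$ depending on the plant,*
$$J_n\ge v-\nu f_n-C_0\kappa_n-\epsilon-O(1/n).$$

*(b) If every $\lambda$ has a non-decreasing profile satisfying (6) with $\chi_j=\mathbb E[x_{j+Y-1}]$, then*
$$J_n\ge v-\nu f_n-\epsilon-O(1/n).$$

*(c) If $\nu\ge v^2/4$, then*
$$J_n\ge v-\nu(f_n-\kappa_n/2)-\epsilon-O(1/n).$$

*Each of these plants is of both types, has the same error under both metrics, and has a control that depends only on $(t,\tau_t)$.*

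*Proof.* See Appendix C. ∎

### C. Lower Bound in Theorem 1

The function $V_R$ is finite, convex, and non-increasing on $[0,\infty)$. Let $-\nu\le0$ be the slope of a supporting line at $f$, and put $v=V_R(f)+\nu f\ge1$. Since $c(g)\ge V_R(r(g))$,
$$c(g)+\nu r(g)\ge v\qquad(0\le g\le1).\tag{7}$$
Taking $g=0$ shows that $v\le R$. We now verify the hypothesis of Lemma 3(a). Fix $\lambda\in[0,v)$ and write $\beta=v-\lambda$.

**Case 1: $\lambda\ge1$ and $g=1/\lambda\le f_0$.** Take $x_s\equiv\beta$. Condition (6) becomes $\nu\ge\lambda\beta$. This is (7), because $c(g)=\lambda$ and $r(g)=1/\lambda$.

**Case 2: $\lambda\ge1$ and $g=1/\lambda>f_0$.** By Lemma 1, $L<\infty$. Read the recursion backward by setting
$$x_s=\beta+(R-\beta)z_{L-s}.$$
This sequence lies in $[\beta,R]$ and equals $R$ for $s\ge L$. Put $m=1/r(g)$ and
$$I_j=\mathbb E\left[\sum_{s=0}^{j+Y-1}z_{L-s}\right]-\lambda z_{L-j}.$$
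For $j<L$, recursion (2) gives
$$I_{j+1}-I_j=\mathbb E[z_{L-j-Y}]-\lambda(z_{L-j-1}-z_{L-j})=0.$$
For $j\ge L$, the difference is $1$. Also,
$$I_L=\sum_{s=1}^Lz_s+\mu-\lambda=m-\lambda.$$
Hence $I_j\ge m-\lambda$ for all $j$. The left side of (6) minus its right side is therefore
$$(R-\beta)I_j-\lambda\beta+\nu\ \ge\ m\left[\lambda+R\left(1-\frac\lambda m\right)+\frac\nu m-v\right].\tag{8}$$
The bracket equals $c(g)+\nu r(g)-v$, which is non-negative by (7).

**Case 3: $\lambda<1$.** Take $x_s\equiv R$. The computation in Case 2, with $L=0$ and $m=\mu$, again gives (8). The bracket is now affine in $\lambda$. It is non-negative at $\lambda=0$ because $v\le R$, and at $\lambda=1$ by (7) with $g=1$.

Every sampler in $\Pi_1$ has $\kappa_n=0$. Lemma 3(a) thus gives one plant on which all of them have $J\ge v-\nu f-\epsilon=V_R(f)-\epsilon$. ∎

### D. Lower Bound in Theorem 2

It suffices to prove
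$$\sup_{R<\infty}V_R(f)\ge\frac1{\min\{f,f_0\}}.\tag{9}$$
Suppose that $V_R(f)<K<\infty$ for all $R$. For each $R$, choose $\mathsf g$ feasible in (4) with $\mathbb E[c(\mathsf g)]<K$.

Let $\delta(g)=1-r(g)/g$ and $\delta(0)=1$. Then $\mathbb E[\delta(\mathsf g)]\le K/R$. Since $g-r(g)\le\delta(g)$, also $\mathbb E[\mathsf g]\le f+K/R$.

Fix $g_1>f_0$. By Lemma 1(b), $\delta$ is bounded away from zero on $\{0\}\cup[g_1,1]$. Hence $\Pr[0<\mathsf g<g_1]\to1$ as $R\to\infty$. Using the Cauchy–Schwarz inequality for the second term,
$$K>\mathbb E\left[\frac{\mathbf 1\{\mathsf g>0\}}{\mathsf g}\right]\ge\max\left\{\frac{\Pr[0<\mathsf g<g_1]}{g_1},\ \frac{\Pr[\mathsf g>0]^2}{\mathbb E[\mathsf g]}\right\}.$$
Letting $R\to\infty$ and then $g_1\downarrow f_0$ proves (9). ∎

### E. Proof of Theorem 3

*Part (a).* Apply Lemma 3(c) with $v=\min\{2/f,R\}$, $\nu=v^2/4$, and cap $v$. This gives the lower bound $v-fv^2/4$, which is the stated value.

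For the upper bound, use $\pi_f$ if $f\ge2/R$. Otherwise, use $\pi_{2/R}$ with probability $fR/2$ and $\pi_0$ with the remaining probability.

*Part (b), strict inequality.* By (9), some finite $R$ has $V_R(f)>1/f$. Section V-C and Lemma 3(a) then provide a plant $P_1$ and constants $K>1/f$ and $C_0$ such that every $\pi\in\Pi$ has
$$J_n\ge K-C_0\kappa_n-o(1).$$
For any $\epsilon>0$, Lemma 3(c) with $v=2/f$ and $\nu=1/f^2\ge1$ provides a plant $P_2$ on which every $\pi\in\Pi$ has
$$J_n\ge 1/f+\kappa_n/2-\epsilon-o(1).$$
Thus queueing may help against $P_1$, but it is penalized by $P_2$.

Choose a rational $\alpha\in(0,1)$ with $\alpha C_0\le(1-\alpha)/2$. Run independent copies of $P_1$ and $P_2$ side by side, in numbers such that the copies of $P_1$ account for a fraction $\alpha$ of the total noise $h$. Their controls depend only on the timing, so their errors add. On the combined plant, every $\pi\in\Pi$ has
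$$J\ge1/f+\alpha(K-1/f)-\epsilon .$$
Since $\alpha$ does not depend on $\epsilon$, this exceeds $1/f$ for small $\epsilon$.

*Part (b), factor of four.* The upper bound follows from Theorem 2. For the lower bound we may assume $f_0<1/2$, since otherwise $1/(4f_0)<1/f$.

Take $g\in(f_0,1/2)$ and $\rho=1-2g$. By (1), $\mathbb E[\rho^{1-Y}]>2$. Hence $\mathbb E[\rho^{-\min\{Y-1,k\}}]\ge2$ for some integer $k$. Given $0<v<1/(4g)$, choose $a\ge\max\{v,1\}$ with $(1-v/a)/(4g)\ge v$, and set
$$x_s=a\rho^{-\min\{s,k\}}.$$
Summing a geometric series gives $\sum_{s<\ell}x_s\ge(x_{\ell-1}-a)/(2g)$ for every $\ell\ge1$. Also, $\chi_j=\mathbb E[x_{j+Y-1}]\ge2a$. Therefore
$$\mathbb E\left[\sum_{s<j+Y}(x_s-v)\right]\ge\left(1-\frac va\right)\frac{\chi_j}{4g}\ge v\chi_j .$$
So (6) holds for all $\lambda<v$, with $\nu=0$ and cap $a\rho^{-k}$. Lemma 3(b) gives $\underline J_\infty(\Pi)\ge v$. Finally, let $v\uparrow1/(4g)$ and $g\downarrow f_0$. ∎

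### F. Proofs of Theorem 4 and Proposition 1

*Theorem 4.* Let block $k$ be $\{(k-1)d,\ldots,kd-1\}$. By induction, $kd\le D_k\le(k+1)d-1$. During block $k$, all samples up to $k-2$ have been delivered and sample $k$ has not. Sample $k-1$ is undelivered in at most $d-1$ slots of the block. With $\gamma_0=0$, Lemma 2 gives
$$\sum_{t\in\text{block }k}e_t\le\sum_{t\in\text{block }k}e_t^{(k-1)}+(d-1)\gamma_{k-1}.$$

The numbers $e_t^{(k-1)}$ in this sum depend only on $S_1,\ldots,S_{k-1}$, and $S_k$ is uniform and independent of these. So their sum has expectation $d\,\mathbb E[e_{S_k}^{(k-1)}]\le d\,\mathbb E[\gamma_k]$. Summing over $k$ yields $J\le2d-1$.

On the other hand, $f_0=\max_\rho(1-\rho)\rho^{d-1}$, so
$$\frac1{f_0}=d\left(1+\frac1{d-1}\right)^{d-1}\ge2d .$$
Theorem 2 completes the proof. ∎

*Proposition 1.* Let $w$ be the largest threshold having positive probability. Call slot $t$ *blind* if the last delivered sample $i$ satisfies $t>S_i+\max\{Y_i,w\}$. The controller can recognize such a slot from $\tau_t$. In a blind slot, sample $i+1$ is already in service, so no sample is taken.

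Whenever $w_i=w$ and $Y_{i+1}\ge2$, slot $S_{i+1}+1$ is blind. By the law of large numbers, blind slots have lower frequency at least some constant $\theta>0$.

Let the noise be one fair sign per slot. Let the plant output its last $M$ signs in blind slots and zero otherwise. The receiver never sees a sign, so $J\ge\theta M$. Since $M$ is arbitrary, the claim follows. ∎

## VI. Numerical Results

The table lists normalized worst-case errors for $Y\equiv d$, with $f=1$ and no cap. The first row is the minimum average age.

| | $d=2$ | $d=3$ | $d=5$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|---|
| State samples [1] | 2.5 | 4 | 7 | 14.5 | $\sim1.5d$ |
| Output samples, empty queue (exact) | 4 | 6.75 | 12.21 | 25.81 | $\sim ed$ |
| Output samples, queueing (upper bound) | 3 | 5 | 9 | 19 | $\sim2d$ |

For $d=2$, the critical rate is $1/4$, and the optimal waiting time has $\Pr[Z_{1/4}=s]=(s+1)/2^{s+2}$. With a cap $R$, the policies with $g=1,\frac12,\frac13,\frac14$ guarantee
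$$1+\frac R2,\qquad 2+\frac R5,\qquad 3+\frac R{28},\qquad 4,$$
respectively. Among these, a larger cap favors longer random waits.

For geometric service times with mean $\mu$, (1) gives $f_0=\mu\big(1-\sqrt{1-1/\mu}\big)^2$, which is asymptotic to $1/(4\mu)$. For large $\mu$, the policy of Theorem 2 thus keeps the server busy at most about a quarter of the time.

## VII. Conclusion

We have determined the best worst-case error of signal-independent, empty-queue sampling when the output of a remotely controlled plant is sent through a queue. Random waiting times generated by (2) take the place of age thresholds. The same recursion, read backward, shows that they cannot be improved.

With queueing allowed, we have the exact value when $\max\{f,2/R\}\le f_0$. Above $f_0$ and without a cap, we know it within a factor of four. The exact value with queueing in the remaining cases is open, as is the signal-aware problem.

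## Appendix A: Proof of Lemma 1

Let $g<f_0$, and choose $\rho\in(0,1)$ with $g\,\mathbb E[\rho^{1-Y}]\le1-\rho$. Suppose $z_{j+1}\ge\rho z_j>0$ for all $j<s$, which holds for $s=0$. Then $z_{s+1-Y}\le\rho^{1-Y}z_s$, so (2) gives $z_{s+1}\ge\rho z_s$. By induction, all $z_s$ are positive. Each $z_s$ is a polynomial in $g$, so $z_s\ge0$ also at $g=f_0$.

For $g\le f_0$, the sequence is thus non-increasing, and (2) forces its limit to be $0$. Because $\Pr[Z_g+Y>s]=\mathbb E[z_{s+1-Y}]$, (2) says that equality holds in (3). Summing over $s$ gives $r(g)=g$. This proves (a).

Now let $g>f_0$. Then $Y\not\equiv1$, since $Y\equiv1$ gives $f_0=1$. Suppose that all $z_s$ are positive. The ratios $\rho_s=z_{s+1}/z_s$ equal $1$ for $s<0$ and satisfy
$$\rho_s=1-g\,\mathbb E\left[\prod_{k=1}^{Y-1}\rho_{s-k}^{-1}\right]\qquad(s\ge0).$$
By induction they are non-increasing, with a limit $\rho\in[0,1-g]$. If $\rho=0$, the expectation diverges, which is impossible. If $\rho>0$, monotone convergence gives $1-\rho=g\,\mathbb E[\rho^{1-Y}]$, contradicting $g>f_0$. Hence $L<\infty$.

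Relation (3) is an equality for $s<L$. It follows from $z_{L+1}\le0$ for $s=L$, and it is trivial for $s>L$. It is strict at $s=L+1$, because $\Pr[Z_g=L,\,Y\ge2]>0$. Summing gives $r(g)<g$.

Finally, $1/r(g)=\mu+\sum_{s=1}^Lz_s$. If $z_{L+1}<0$, then $L$ is constant near $g$. If $z_{L+1}=0$, then $z_{L+2}<0$, so near $g$ the sum gains only the term $\max\{z_{L+1},0\}$. In both cases $r$ is continuous at $g$. ∎

## Appendix B: Proof of Lemma 2

The timing is fixed throughout. Let $\mathcal G_i=\sigma(X_{S_1},\ldots,X_{S_i})$.

*Finite-state plants.* Put $\gamma_i=H(X_{S_i}\mid\mathcal G_{i-1})$. The samples taken before $n$ are functions of $N_0,\ldots,N_{n-1}$, so the chain rule gives the first claim. The second follows from
$$e_t^{(i-1)}-e_t^{(i)}=I(X_t;X_{S_i}\mid\mathcal G_{i-1})\le\gamma_i .$$

*Switched linear plants.* Put
$$\gamma_i=\mathbb E\big\|\mathbb E[\xi_{S_i}\mid\mathcal G_i]-\mathbb E[\xi_{S_i}\mid\mathcal G_{i-1}]\big\|^2 .$$
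Follow the mean-squared error of the state given all samples taken so far. The control $U_t$ is determined by samples taken before $t$, and $N_t$ is centered and independent of the past. Each state update therefore raises this error by at most $h$. By orthogonality, sample $i$ lowers it by exactly $\gamma_i$. The error starts at zero and stays non-negative, which proves the first claim.

For $S_i\le t<D_i$, the controls $U_{S_i},\ldots,U_t$ are $\mathcal G_{i-1}$-measurable. Thus
$$X_t=\Psi\xi_{S_i}+\sum_{S_i<s\le t}\Psi_sN_s,$$
where the matrices are $\mathcal G_{i-1}$-measurable and $\|\Psi\|\le1$. The noise terms here are independent of $\mathcal G_i$. Hence
$$e_t^{(i-1)}-e_t^{(i)}=\mathbb E\big\|\Psi\big(\mathbb E[\xi_{S_i}\mid\mathcal G_i]-\mathbb E[\xi_{S_i}\mid\mathcal G_{i-1}]\big)\big\|^2\le\gamma_i .\qquad∎$$

## Appendix C: Proof of Lemma 3

**Periods.** We divide time into periods. The *lag* of a slot is its distance from the start of its period.

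In cases (a) and (b), period $i$ is $[D_{i-1},D_i)$. Its length is $Z_i+Y_i$, where $Z_i=(S_i-D_{i-1})^+\le\infty$. The service time $Y_i$ is independent of $S_1,\ldots,S_i$ and $D_1,\ldots,D_{i-1}$. In expectation, at most $nf_n+1$ periods start before $n$.

In case (c), call the first sample taken in a period its *leader*, and end the period when the leader is delivered. If sample $i+1$ is queued, then $i$ and $i+1$ are not both leaders. So there are at least half as many non-leaders as queued samples. In expectation, at most $n(f_n-\kappa_n/2)+1$ periods start before $n$. In this case we use the profiles $x_s\equiv v-\lambda$, and we note that $\nu\ge v^2/4\ge\lambda(v-\lambda)$.

In all cases, the controller can read the period boundaries from $\tau_t$. A sample is never delivered before the end of the period in which it was taken.

**Parameters.** Let $\eta=\epsilon/(7R)$. Fix a finite grid of prices in $[0,v]$ that contains both endpoints and has mesh at most $\eta$. Give the price $v$ the profile $x_s\equiv0$, which satisfies (6).

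Choose an integer $M\ge R^2/\eta$. In cases (a) and (b), take it so large that restricting the sum in (6) to $s<M$ violates (6) by at most $\eta$, for all grid prices and all $j\le\infty$. This is possible because the summands are non-negative. Monotone convergence handles the finitely many $j$ up to the point where the profile becomes constant. Beyond that point, $\chi_j$ is constant and the sum is non-decreasing in $j$.

Choose an integer $h\ge1/\eta$, and put $b=\lfloor Rh\rfloor$. Define a potential $\Phi$ with $\Phi(0)=0$ as follows. Its derivative equals $v$ on $[0,MR]$, falls linearly to $0$ at an integer $Q_{\max}$, and is $0$ afterward. Take $Q_{\max}$ so large that $\Phi'$ varies by at most $\eta$ on every interval of length $M+R$.

**The plant.** The noise $N_t$ consists of $h$ independent fair signs, so both its entropy in bits and its total variance equal $h$. The plant holds an initially empty list of at most $hQ_{\max}$ signs. Let $Q$ be the length of the list divided by $h$.

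At the start of a period, the controller selects the smallest grid price $\lambda\ge\Phi'(Q)$ and its profile $x$. If $Q\le MR$, this is the zero profile. The period then proceeds as follows.

- At lag $s<M$, the new signs are appended as far as they fit. The output consists of $\lfloor hx_s\rfloor$ consecutive entries of the list. They start at position $sb+1$ in case (a), and at position $1$ in cases (b) and (c).
- At lags $s\ge M$, the new signs enter a separate shift register of length $b$, whose content is the output. This register is cleared when the period ends.
- When the period ends, entries are deleted and the list is closed up. In cases (b) and (c), all entries displayed in the period are deleted. In case (a), if the delivered sample was not queued, the entries that it contains are deleted. If it was queued, all entries in the first $Mb$ positions are deleted.

These operations are determined by $(t,\tau_t)$, and there are finitely many of them. With empty positions stored as zeros, each is given by $0$–$1$ matrices having at most one $1$ in each row and column. So the plant is of both types.

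We claim that no displayed sign occurs in a sample that has already been delivered. For the shift register, and in cases (b) and (c), this holds because displayed signs are removed at the end of their period. In case (a), a displayed entry stays within the first $Mb$ positions until it is deleted. The deletion rule therefore removes it no later than the delivery of any sample containing it.

Under either metric, $e_t$ thus equals the number of signs displayed. In particular, $e_t\le Rh$.

**One period.** Consider a period of length $\ell\le\infty$, and let $k=\min\{\ell,M\}$. Let $\mathcal E$ be the sum of $e_t/h$ over its first $k$ slots, so that
$$\mathcal E\ge\sum_{s<k}x_s-\eta k .$$
Put $\chi=x_{Z_i}$ in case (a) and $\chi=x_{\ell-1}$ otherwise, where $x_\infty$ is the eventual value of the profile. Put $C_0=vMR$ in case (a) and $C_0=0$ otherwise. Let $q$ indicate that the period's delivered sample was queued.

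Apart from the deletion caused by a queued sample in case (a), at most $h\chi$ entries are deleted, and $\Phi'$ is within $2\eta$ of $\lambda$ at all levels involved. That exceptional deletion lowers $\Phi$ by at most $C_0$. Signs that do not fit cost nothing, since $\Phi(\min\{Q+k,Q_{\max}\})=\Phi(Q+k)$. So the change of potential over the period satisfies
$$\Delta\Phi\ge(\lambda-2\eta)k-(\lambda+2\eta)\chi-C_0q .$$
Adding the two bounds gives
$$\mathcal E-vk+\Delta\Phi+\nu\ge\left[\sum_{s<k}(x_s-v+\lambda)+\nu-\lambda\chi\right]-3\eta k-2\eta R-C_0q .$$

In case (c), the bracket is non-negative. In cases (a) and (b), condition on $S_1,\ldots,S_i,D_1,\ldots,D_{i-1}$. By the choice of $M$, the bracket then has mean at least $-\eta$. Since $k,R\ge1$, in every case
$$\mathbb E\big[\mathcal E-(v-6R\eta)k+\Delta\Phi+\nu+C_0q\ \big|\ \text{earlier periods}\big]\ge0.\tag{10}$$

At lag $M+u$, the normalized error is
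$$\min\{u+1,b/h\}\ge v-\eta-(R-u-1)^+ .$$
The terms $(R-u-1)^+$ sum to at most $R^2\le\eta M$ in each period, and they occur only after its first $M$ slots. Hence the slots before $n$ with lag at least $M$ fall short of $v$ per slot by at most $\eta n$ in total.

**Summation.** Sum (10) over the periods that start before $n$, and let $K_n$ be their number. The potential changes telescope, and $\Phi$ is bounded. Only one period extends past $n$, and its terms in (10) are bounded. Adding the slots with lag at least $M$, we obtain
$$nJ_n\ge(v-7R\eta)n-\nu\,\mathbb E[K_n]-C_0n\kappa_n-O(1).$$
Since $7R\eta=\epsilon$, the bounds on $\mathbb E[K_n]$ from the first step give (a), (b), and (c). ∎
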